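\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Leaf}{\textsc{Leaf}}
\newcommand{\Conn}{\textsc{Conn}}
\newcommand{\bs}{\setminus}

\title{Nonmonotone Submodular Maximization on Multicast Trees:\\
Nearly Tight Bounds for Leaf Selection and Connected Maximum Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diversity and mutual information are nonmonotone submodular objectives, and the vertices chosen to maximize them often have to communicate over a multicast tree. Even without a length budget, the tree restricts the choice. If the chosen vertices may not forward data, they must be leaves. If they alone may forward, they must be connected.

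For undirected networks with $n$ vertices, we give a randomized polynomial-time $\Omega(1/\sqrt{\log n})$-approximation for every nonnegative submodular objective under the first rule. Under the second rule the same ratio holds for symmetric objectives with a locality property. These include the weighted cut function of the network and the mutual information of a Markov random field on it. For weighted Connected Maximum Cut the algorithm is deterministic and improves the previous ratio $\Omega(1/\log n)$.

We prove that the exponent $1/2$ is optimal under both rules, unless NP has randomized quasi-polynomial-time algorithms. Under the same assumption, Connected Maximum Cut in simple unweighted graphs has no $(\log\log n)^{-1+\epsilon}$-approximation for any fixed $\epsilon>0$, which nearly matches the known ratio $\Omega(1/\log\log n)$. A constant ratio is impossible, even without weights, unless $\mathrm P=\mathrm{NP}$.
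\end{abstract}

\section{Introduction}

A set function is submodular when an item contributes less to a larger set than to a smaller one. Some widely used submodular functions also decrease once too much has been selected. A cut function, which measures how well a set represents the remaining items, behaves in this way. So does the mutual information between observed and unobserved locations.

Zhang, Li, Wu and Sun~\cite{ZLWS} studied such objectives when the selected items must be joined by a route. Their first case study maximizes a cut function over processors on a multicast tree, and their second maximizes mutual information. They seek a constant ratio. The bound they state is of order $1/k$, with some over-budget, where the independence-system parameter $k$ may be almost as large as the ground set. In their model the route matters through its length, and dropping a selected item never destroys feasibility.

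We examine the other restriction that a multicast tree can impose, namely \emph{which vertices may forward data}. We leave the length free and consider two rules.
\begin{itemize}
\item \emph{Only unselected vertices forward.} The selected vertices are then leaves of a tree rooted at the user. We call this problem \Leaf.
\item \emph{Only selected vertices forward.} They then induce a connected subgraph. We call this problem \Conn.
\end{itemize}
With the cut function of the network as objective, \Conn{} is the \emph{Connected Maximum Cut} problem of Hajiaghayi et al.~\cite{HKMPS}. To our knowledge, its best known ratios are $\Omega(1/\log n)$ with edge weights~\cite{GHKPS} and $\Omega(1/\log\log n)$ in simple unweighted graphs~\cite{SV}, and it has been open whether a constant ratio is possible.

We show that it is not, and we determine the optimal exponent in both cases. Our algorithm achieves $\Omega(1/\sqrt{\log n})$ for \Leaf{} with any nonnegative submodular objective. It achieves the same for \Conn{} with any symmetric submodular objective that is local in the sense of section~\ref{sec:sub} (Theorem~\ref{thm:main}). Conversely, unless NP has randomized quasi-polynomial-time algorithms, Connected Maximum Cut admits neither the ratio $(\log n)^{-1/2+\epsilon}$ with weights nor the ratio $(\log\log n)^{-1+\epsilon}$ without them (Theorem~\ref{thm:hard}).

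The square root has the same origin in both directions. Suppose that a $\delta$ fraction of the candidate vertices stop forwarding. A vertex that depends on one candidate is cut off with probability $\delta$, but such dependencies are easy to avoid. A vertex that can use either of two candidates is cut off with probability $\delta^2$, and avoiding this is an independent set problem. Our algorithm arranges that each vertex runs the second risk only $O(\log n)$ times, however far it is from the root. Our reduction forces it to run that risk nearly as often. Hence $\delta$ is about $1/\sqrt{\log n}$.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:prelim} defines the problems and proves the lower bounds. Section~\ref{sec:algo} presents and analyzes the algorithm. Section~\ref{sec:cases} applies the results to two case studies, and section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

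Table~\ref{tab} compares our bounds with the closest earlier ones.

\begin{table}[t]
\centering\small
\caption{Approximation ratios in general undirected graphs. The last column assumes that NP has no randomized quasi-polynomial-time algorithms.}\label{tab}
\begin{tabular}{lllll}\toprule
objective & rule & earlier ratio & new ratio & ratio excluded here\\\midrule
additive & \Leaf & $\Omega(1/\log n)$ \cite{GHKPS} & $\Omega(1/\sqrt{\log n})$ & $(\log n)^{-1/2+\epsilon}$\\
submodular & \Leaf & $\Omega(1/k)$, $k<n$ \cite{GRST} & $\Omega(1/\sqrt{\log n})$ & $(\log n)^{-1/2+\epsilon}$\\
weighted cut & \Conn & $\Omega(1/\log n)$ \cite{GHKPS} & $\Omega(1/\sqrt{\log n})$ & $(\log n)^{-1/2+\epsilon}$\\
Markov-field information & \Conn & -- & $\Omega(1/\sqrt{\log n})$ & $(\log n)^{-1/2+\epsilon}$\\
unweighted cut & \Conn & $\Omega(1/\log\log n)$ \cite{SV} & -- & $(\log\log n)^{-1+\epsilon}$\\\bottomrule
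\end{tabular}
\end{table}

\subsection{Monotone Submodular Maximization}

\textbf{Length Constraint.} Chekuri and P\'al~\cite{CP} gave a logarithmic approximation for submodular orienteering in quasi-polynomial time, with nearly matching hardness. After work of Rohwedder~\cite{Roh}, Belgi and Nutov~\cite{BN} reached this ratio in polynomial time. In these problems, collecting a vertex does not stop the route from passing through it.

\textbf{Leaf Constraint.} The number of leaves of a tree can be approximated within a constant factor, by local search in undirected graphs~\cite{LR} and by an analysis of cut vertices and long paths in directed graphs~\cite{DT}. Gandhi et al.~\cite{GHKPS} obtain a constant for $0/1$ weights, and hence $\Omega(1/\log n)$ by keeping one weight class. Our algorithm collects value from all classes at once. If the tree is required to span the graph, the weighted problem is much harder~\cite{Jan}; we make no such requirement.

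\subsection{Nonmonotone Submodular Maximization}

\textbf{$k$-independence System Constraint.} Ratios of order $1/k$ are known for $k$-systems~\cite{GRST,FHK}, and~\cite{ZLWS} builds on this line. Leaf sets form an independence system, but $k=n-2$ for a star rooted at one of its leaves. Connected sets are not closed under taking subsets.

\textbf{Connectivity Constraint.} Hajiaghayi et al.~\cite{HKMPS} gave ratios $\Omega(1/\log n)$ and $\Omega(1/\log^2 n)$ for unweighted and weighted Connected Maximum Cut. They also noted a constant ratio for submodular objectives in graphs of vertex connectivity $\Omega(\log n)$. The improvements in~\cite{GHKPS,SV} go through leaf problems, as we do. Lee, Nagarajan and Shen~\cite{LNS} obtain $1/2$ when the constraint graph has bounded treewidth. A constant ratio was known to be impossible for the different problem in which both sides of the cut must be connected~\cite{Dua}.

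\textbf{Borrowed Techniques.} Our first stage uses the stack-based greedy method of~\cite{LW,CQ}, with subsampling as in~\cite{FHK}. Theorem~\ref{thm:one} uses the edge exchange of~\cite{LR}. One level of our hardness construction is the familiar encoding of independent sets by leaves (cf.~\cite{Jan}). Recursive composition is a standard way to amplify hardness~\cite{HK,Dua}, and Appendix~\ref{app:sample} uses randomized graph products~\cite{BS}. The new ingredients are the relaxation of leaf sets, its rounding across weight classes, and the two multilevel constructions.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

We first fix notation, then state the problems with two examples, and finally prove their hardness.

\subsection{Submodular Maximization}\label{sec:sub}

Throughout, $G=(V,E)$ is a connected simple undirected graph with $n\ge2$ vertices. The set $N(S)$ consists of the vertices outside $S$ that have a neighbor in $S$. The objective $f:2^V\to\mathbf R_{\ge0}$ is given by a value oracle, has $f(\emptyset)=0$, and is submodular:
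\[
f(A)+f(B)\ge f(A\cup B)+f(A\cap B).
\]
We write $f_A^+(v)=f(A\cup\{v\})-f(A)$. For vertex weights $a$ we write $a(S)=\sum_{v\in S}a(v)$. We call $f$ \emph{symmetric} if $f(S)=f(V\bs S)$ for all $S$, and \emph{local} if $f(S)\le f(N(S))$ for all $S$.

We use two standard facts.
\begin{enumerate}
\item[(F1)] If $g$ is nonnegative and submodular, and a random set $T$ contains each item with probability at most $1/2$, then $\mathbf E\,g(T)\ge g(\emptyset)/2$. Independence is not required~\cite{BFNS}.
\item[(F2)] A uniformly random subset $O'$ of $O$ has $\mathbf E f(O')\ge f(O)/2$. This follows by ordering $O$ and comparing marginal gains.
\end{enumerate}

\subsection{Multicast Constraints}

Fix a root $r$ and let $\Omega=V\bs\{r\}$. A set $L\subseteq\Omega$ is a \emph{leaf set} if every $v\in L$ is joined to $r$ by a path with no interior vertex in $L$. Equivalently, some subtree of $G$ containing $r$ has all vertices of $L$ as leaves. Subsets of leaf sets are leaf sets.

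For $r\in H\subseteq V$, the \emph{torso} $G\langle H\rangle$ is the simple graph on $H$ in which two vertices are adjacent if $G$ joins them by a path with no interior vertex in $H$. It is connected. A subset of $H\bs\{r\}$ is a leaf set of the torso exactly when it is a leaf set of $G$.

\subsection{Problem Definition and Examples}

The two problems are
\[
\text{\Leaf:}\quad\max\{f(L)\mid L\text{ is a leaf set}\},\qquad
\text{\Conn:}\quad\max\{f(S)\mid G[S]\text{ is connected}\}.
\]
The root is part of the input to \Leaf; \Conn{} has no root. An algorithm has ratio $\alpha\le1$ if its output is always feasible and has expected value at least $\alpha\cdot\OPT$.

\textbf{Example-1: Diversified Selection of Processors.} Give each link a weight $w_e\ge0$, the similarity of the data at its ends. Let $f(S)$ be the total weight of the links with exactly one end in $S$. This function is symmetric and submodular. It is local, because every link leaving $S$ has exactly one end in $N(S)$. Here \Conn{} is Connected Maximum Cut, and the \emph{unweighted} case is $w\equiv1$.

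\textbf{Example-2: Informative Placement of Sensors.} Let $(Y_v)_{v\in V}$ be finite-valued or nondegenerate Gaussian random variables that form a Markov random field on $G$. That is, given $Y_{N(S)}$, the variables $Y_S$ are independent of all remaining ones. The function $f(S)=I(Y_S;Y_{V\bs S})$ is symmetric and submodular~\cite{KSG}. It is local, because
\[
f(S)=I(Y_S;Y_{N(S)})\le I(Y_{V\bs N(S)};Y_{N(S)})=f(N(S)).
\]

The next theorem extends the reduction of~\cite{GHKPS} from cuts to all objectives of this kind.

\begin{theorem}\label{thm:red}
Let $f$ be symmetric and local. Running an $\alpha$-approximation for \Leaf{} once for each root yields an $\alpha/2$-approximation for \Conn.
\end{theorem}
\begin{proof}
Let $S^*$ be a nonempty optimal connected set and let $r\in S^*$. Then $N(S^*)$ is a leaf set of value at least $f(S^*)$. Conversely, let $L$ be any leaf set, and let $C$ be the component of $r$ in $G-L$. Both $C$ and $C\cup L$ are connected, and
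\[
f(C)+f(C\cup L)=f(V\bs C)+f(C\cup L)\ge f(V)+f(L)\ge f(L).
\]
We keep the better of the two sets.
\end{proof}

\subsection{Hardness of the Problems}

We reduce from estimating the independence number of a sparse graph. Let $\Gamma$ have $p\ge3$ vertices and $m$ edges, where $1\le m\le dp$ for an integer $d\le p$. Let its largest independent set have size $\iota p$. Tur\'an's theorem gives $\iota\ge1/(2d+1)$. Put $t=(2d+1)^2$.

The \emph{skeleton} of $\Gamma$ starts from one \emph{center} $r$ of depth $0$. Every center of depth $i<t$ receives $p$ new neighbors, its \emph{hubs}, which are labeled by the vertices of $\Gamma$. For each edge $uv$ of $\Gamma$, a new center of depth $i+1$ is joined to the hubs $u$ and $v$. The edges of $\Gamma$ themselves are not inserted. There are $m^i$ centers of depth $i$.

A set $S\ni r$ is connected in the skeleton exactly when it is \emph{admissible}: with each hub it contains that hub's center, and with each center other than $r$ it contains one of the two hubs above it. For such a set define
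\[
\psi_i=\frac{\#\{\text{hubs outside $S$ whose center is in $S$ and has depth $i$}\}}{p\,m^i},
\qquad \Psi(S)=\sum_{i=0}^{t-1}\psi_i .
\]

\begin{theorem}\label{thm:skel}
Every admissible set has $\Psi(S)\le2t\iota$. Some admissible set contains every center and has $\psi_i=\iota$ for all $i<t$.
\end{theorem}
\begin{proof}
For the second claim, omit a maximum independent set from the hubs of every center and keep everything else.

For the first, let $e_i$ be the fraction of the depth-$i$ centers that lie in $S$. Any $x$ vertices of $\Gamma$ span at least $x-\iota p$ edges, since deleting one end of each spanned edge leaves an independent set. So if a center in $S$ has $x$ hubs outside $S$, at most $m-x+\iota p$ of the centers directly below it lie in $S$. No vertex below an omitted center lies in $S$. Summing over the centers of depth $i$ gives
\[
e_{i+1}\le e_i-\frac pm(\psi_i-\iota e_i),
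\qquad\text{hence}\qquad
\psi_i\le\iota+\frac mp(e_i-e_{i+1}).
\]
The sum telescopes to $\Psi(S)\le t\iota+d\le2t\iota$.
\end{proof}

With edge weights, $\Psi$ is easily turned into a cut. Without weights, a heavy edge needs auxiliary vertices, and a solution could gain by omitting them. We discourage this by attaching a smaller instance to every auxiliary vertex.

\begin{theorem}\label{thm:constr}
From $\Gamma$ one can construct, in time polynomial in the output size, a number $Z$ and an $n$-vertex instance of Connected Maximum Cut with $Z\iota\le\OPT\le4Z\iota$. The instance can be chosen to be
\begin{enumerate}
\item[(a)] weighted, with $\log n=O(d^2\log p)$; or
\item[(b)] simple and unweighted, with $\log\log n\le\log\log p+O(d\log(d+1))$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first consider the \emph{rooted optimum}, taken over connected sets containing $r$.

(a) In the skeleton, give weight $1/(pm^i)$ to the edges between a depth-$i$ center and its hubs. Give weight $0$ to all other edges. The cut of an admissible set equals $\Psi(S)$, so the rooted optimum lies in $[t\iota,2t\iota]$. The total weight is $t$, and the number of vertices is $p^{O(t)}$.

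(b) We define rooted graphs $J_j$ and multiples $\kappa_j$ of $p$. The graph $J_0$ is a single vertex, and $\kappa_0=p$. Given $J_j$, put $\kappa=\kappa_j$ and let $\Gamma'$ consist of $\kappa/p$ disjoint copies of $\Gamma$. It has $\kappa$ vertices, $\mu\le d\kappa$ edges, and the same ratio $\iota$.

To form $J_{j+1}$, take the skeleton of $\Gamma'$ with the same $t$. For every center of depth $i<t$, add $t\mu^{t-1-i}$ new vertices, called \emph{gates}, each adjacent to all $\kappa$ hubs of that center. Make each gate the root of its own copy of $J_j$. Every depth $i<t$ has $M=t\mu^{t-1}$ gates. Let $\kappa_{j+1}=tM\kappa$ be the number of gate--hub edges just added.

Write the rooted optimum of $J_j$ as $\beta_j\kappa_j$, so that $\beta_0=0$. We claim that
\begin{equation}\label{eq:beta}
\beta_j+\iota\le\beta_{j+1}\le\max\{1,\beta_j\}+3\iota .
\end{equation}
For the lower bound, take the set from Theorem~\ref{thm:skel} together with an optimal rooted solution in every copy of $J_j$. Since $\Gamma'$ has an edge, each center keeps a hub, so this set is connected. It cuts $\iota\kappa_{j+1}$ gate--hub edges and $\beta_j\kappa_{j+1}$ edges in the copies.

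For the upper bound, let $S\ni r$ be connected in $J_{j+1}$. Every path from $r$ to a hub or gate passes through its center. Every path from $r$ to another center passes through one of the two hubs above it. So the part of $S$ in the skeleton is admissible. There are three kinds of cut edges.
\begin{itemize}
\item \emph{Skeleton edges.} Each center of depth less than $t$ accounts for $\kappa+2\mu\le(2d+1)\kappa$ skeleton edges and at least $t\kappa$ gate--hub edges. So there are at most $\kappa_{j+1}/(2d+1)\le\iota\kappa_{j+1}$ skeleton edges in all.
\item \emph{Edges from a gate in $S$ to a hub outside $S$.} The corresponding center is in $S$. By Theorem~\ref{thm:skel}, these edges number at most
$\sum_i\psi_i\kappa\mu^i\cdot t\mu^{t-1-i}=M\kappa\Psi\le2\iota\kappa_{j+1}$.
\item \emph{All other edges.} A gate outside $S$ accounts for at most $\kappa$ of them, since its copy of $J_j$ is disjoint from $S$. A gate in $S$ accounts for at most $\beta_j\kappa$, all inside its copy. The total is at most $\max\{1,\beta_j\}\kappa_{j+1}$.
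\end{itemize}
This proves~\eqref{eq:beta}. With $g=2d+1$ we obtain $g\iota\le\beta_g\le1+3g\iota\le4g\iota$.

By induction, $J_j$ has at most $2j\kappa_j$ edges. Also $\kappa_{j+1}\le t^2(d\kappa_j)^t\le\kappa_j^{3t}$, because $d\le\kappa_j$ and $9\le t\le\kappa_j^4$. Hence $\kappa_g\le p^{(3t)^g}$. We use the graph $J_g$.

It remains to remove the root requirement. In both cases the total edge weight is at most $2p$ times the rooted optimum, since $\iota\ge1/p$. Take $2p$ copies and identify their roots. A connected set that omits the root lies in one copy. Therefore the unrestricted optimum is exactly $2p$ times the rooted optimum of one copy. Set $Z=2pt$ in (a) and $Z=2pg\kappa_g$ in (b). The size bounds follow.
\end{proof}

We now use two published results on estimating the independence number of graphs of maximum degree less than a constant $\Delta$.
\begin{enumerate}
\item[(I1)] For every $\eta>0$ and all sufficiently large $\Delta$, estimating it within a factor $\Delta^{1-\eta}$ is NP-hard under randomized reductions~\cite{Tre}.
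\item[(I2)] For every constant $C$ there is a $\Delta$ for which estimating it within a factor $C$ is NP-hard under deterministic reductions~\cite{AFWZ}.
\end{enumerate}

\begin{theorem}\label{thm:hard}
Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no randomized quasi-polynomial-time algorithm for Connected Maximum Cut has ratio
\begin{enumerate}
\item[(a)] $(\log n)^{-1/2+\epsilon}$ in weighted graphs, or
\item[(b)] $(\log\log n)^{-1+\epsilon}$ in simple unweighted graphs.
\end{enumerate}
Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm has a constant ratio in simple unweighted graphs.
\end{theorem}
\begin{proof}
For constant $d$, the construction in Theorem~\ref{thm:constr}(b) has polynomial size. So the last claim follows from (I2).

For the other claims, assume $\epsilon<1/2$ and choose $\Delta$ from (I1) with $\eta=\epsilon/4$. Let $\Gamma_0$ be an instance with $q$ vertices and independence ratio $\iota_0$. For an integer $s$, Appendix~\ref{app:sample} samples a graph $\Gamma$ on $p=6qs\Delta^s$ vertices such that, with probability at least $0.8$ for large $q$,
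\begin{equation}\label{eq:sample}
m\le dp\ \text{ for }\ d=30s^2\Delta^{s+1},
\qquad\text{and}\qquad \iota_0^s/2\le\iota\le2\iota_0^s .
\end{equation}
If $\Gamma$ has no edge, then $\iota=1$ is known. Otherwise we apply Theorem~\ref{thm:constr}.

For (a), take the least $s$ with $d\ge(\log q)^{1/\epsilon}$. Then $d$ is polylogarithmic in $q$, and $\log n=O(d^{2+\epsilon})$. For (b), take the least $s$ with $d\log d\ge\log\log q$. Then $\log\log n=O(d\log d)=O(\log\log q)$. In both cases $n$ is quasi-polynomial in $q$, $d\le p$ for large $q$, and $s\to\infty$.

In both cases the assumed ratio is $\Omega(d^{-1+\epsilon/2})$. Repeating the algorithm attains half of this ratio with probability $0.99$. We thus estimate $\iota$, and by~\eqref{eq:sample} also $\iota_0^s$, within a factor $O(d^{1-\epsilon/2})$. Since $d^{1/s}\to\Delta$, taking $s$-th roots estimates $\iota_0$ within $\Delta^{1-\epsilon/2+o(1)}$. For large $q$ this is less than $\Delta^{1-\eta}$, so (I1) gives a randomized quasi-polynomial-time algorithm for NP.
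\end{proof}

\section{Our Algorithm}\label{sec:algo}

By Theorem~\ref{thm:red} it suffices to treat \Leaf. We relax leaf sets to a family described by pairwise conflicts. Stage-1 optimizes over this family within a constant factor. Stage-2 turns its output into a leaf set and loses $O(\sqrt{\log n})$.

\subsection{Algorithm Description}

For distinct $u,v\in\Omega$, call $u$ an \emph{ancestor} of $v$ if every $r$--$v$ path contains $u$. Ancestors of $v$ are strictly closer to $r$ than $v$ is. Of any two of them, one is an ancestor of the other.

A \emph{block} is a maximal 2-connected subgraph or a bridge. Its \emph{top} is its vertex closest to $r$, and every path from $r$ to the block enters at the top. Each $v\in\Omega$ is a non-top vertex of exactly one block $B(v)$. Say that $u$ and $v$ are \emph{in series} if $B(u)=B(v)$ and they lie on exactly the same cycles of this block through its top. This is an equivalence relation.

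Two distinct vertices \emph{conflict} if one is an ancestor of the other or if they are in series. Algorithm~\ref{algo} gives the outline.

\begin{algorithm}[t]
\caption{selection of a leaf set}\label{algo}
\DontPrintSemicolon
\tcp{Stage 1: find a valuable conflict-free set}
let $\Omega'$ be a uniformly random subset of $\Omega$, and $A$ an empty sequence\;
\ForEach{$v\in\Omega'$, in nonincreasing order of distance from $r$}{
 $a(v)\leftarrow f_A^+(v)$ and $c(v)\leftarrow\sum\{b(u)\mid u\in A\text{ conflicts with }v\}$\;
 \lIf{$a(v)>2c(v)$}{append $v$ to $A$ and set $b(v)\leftarrow a(v)-c(v)$}
}
starting from $U=\emptyset$, scan $A$ backwards and add each vertex that has no conflict with $U$\;
\tcp{Stage 2: round it to a leaf set}
\lIf{$U=\emptyset$}{\Return $\emptyset$}
form the classes $U_1,\dots,U_h$; set $\delta\leftarrow1/\lceil8\sqrt h\,\rceil$ and $D_0\leftarrow\emptyset$\;
\For{$i=1$ \KwTo $h$}{
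 compute the safe set $F_i\subseteq U_i$ of Theorem~\ref{thm:safe}\;
 draw independent bits $\xi_v$, $v\in U_i$, with $\Pr[\xi_v=1]=\delta$\;
 $D_i\leftarrow D_{i-1}\cup\{v\in F_i\mid\xi_v=1\}$\;
}
\Return $D_h$\;
\end{algorithm}

\subsubsection{Stage-1: Maximization over Conflict-Free Sets}

A vertex enters $A$ when its marginal gain exceeds twice the credit $b$ held by the earlier vertices that conflict with it. The backward scan produces a conflict-free set $U$. The recorded gains $a(v)$ are positive on $U$, and they serve as additive weights from then on.

\subsubsection{Stage-2: Rounding across Weight Classes}

Discard the vertices of $U$ whose weight is less than $a(U)/(2n)$. Round the other weights down to powers of $9$, obtaining distinct values $a_1>\dots>a_h$ with $h\le2+\log_9(2n)$. Among the vertices of rounded weight $a_i$, use Theorem~\ref{thm:one} to find a leaf set $U_i$ containing at least a $1/24$ fraction of them. Then
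\begin{equation}\label{eq:W}
W:=\sum_{i=1}^h a_i|U_i|\ \ge\ \frac{a(U)}{2\cdot9\cdot24}=\frac{a(U)}{432}.
\end{equation}
Each $U_i$ is a leaf set on its own, but their union need not be. We process them from heaviest to lightest. Round $i$ never cuts off a vertex of $U_1\cup\dots\cup U_i$ that could still be reached. Lighter vertices are protected only by the sampling.

\subsection{Theoretical Performance}

The first two theorems show that, as far as cardinality is concerned, conflict-free sets and leaf sets differ by a constant factor.

\begin{theorem}\label{thm:relax}
A leaf set contains at most one ancestor of any vertex, and at most two vertices of any series class.
\end{theorem}
\begin{proof}
No vertex of a leaf set is an ancestor of another, which gives the first claim.

Suppose that a leaf set contains three vertices in series, in a block $B$ with top $\tau$. Then $B$ is 2-connected, so some cycle $Q$ passes through $\tau$ and one of the three. It therefore passes through all three, say in the order $\tau,x,y,z$.

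Some $r$--$y$ path avoids $x$ and $z$, and its part from $\tau$ to $y$ lies in $B$. This part has a subpath $P$ that joins the two components of $Q-\{x,z\}$ and has no interior vertex on $Q$. The ends of $P$ divide $Q$ into two paths, one containing $x$ and the other containing $z$. At least one of them contains $\tau$. Together with $P$ it forms a cycle through $\tau$ that contains exactly one of $x$ and $z$. This contradicts their being in series.
\end{proof}

\begin{theorem}\label{thm:one}
In every conflict-free set $X$ one can find, in deterministic polynomial time, a leaf set of size at least $|X|/24$.
\end{theorem}
\begin{proof}
Assume $X\ne\emptyset$. Put $H=X\cup\{r\}$ and $T=G\langle H\rangle$. We first claim that $T$ has no path $x',x,y,y'$ on four distinct vertices of $X$ in which $x$ and $y$ have degree $2$ in $T$.

Suppose it does. Let $R$ consist of $x$, $y$, and all components of $G-H$ adjacent to one of them. Then $N(R)=\{x',y'\}$ and $r\notin R$. Since $y'$ is not an ancestor of $x'$, some $r$--$x'$ path $P$ avoids $y'$, and hence avoids $R$. Likewise some $r$--$y'$ path avoids $R$. So $x'$ and $y'$ are joined by a path outside $R$.

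The paths of $G$ that realize the edges $x'x$, $xy$ and $yy'$ have their interiors in $R$. These interiors are disjoint, since otherwise $x'y$ or $xy'$ would be an edge of $T$. The four vertices therefore lie on a cycle of $G$, and hence in one block. Its top $\tau$ is none of the four, because $X$ is conflict-free. Also $\tau$ lies on $P$, so $\tau\notin R$.

Now take any cycle through $\tau$ and $x$. Each of its two $x$--$\tau$ paths has a $T$-neighbor of $x$, that is $x'$ or $y$, as an interior vertex. So one of them contains $y$. By symmetry, every cycle through $\tau$ and $y$ contains $x$. Thus $x$ and $y$ are in series, a contradiction. This proves the claim.

Take a spanning tree $F$ of $T$, and exchange single edges as long as this increases its number $\ell$ of leaves. At the end, suppose that all vertices within $F$-distance $2$ of a vertex $v$ have $F$-degree $2$. We show that $v$ has degree $2$ in $T$. Otherwise take an edge $vu$ of $T$ outside $F$, and let the $F$-path from $v$ to $u$ begin $v,v',v''$. Replacing $v'v''$ by $vu$ makes $v'$ a leaf. If $v''=u$, no leaf is lost. If $v''\ne u$, then $v''$ also becomes a leaf, and only $u$ can cease to be one. Either way $\ell$ increases, which is impossible.

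Mark $r$ and all vertices whose $F$-degree is not $2$. Fewer than $2\ell$ vertices are marked, and the unmarked vertices form fewer than $2\ell$ paths of $F$. Among six consecutive unmarked vertices, the middle four would violate the claim. Hence $|X|\le2\ell+5\cdot2\ell=12\ell$. The leaves of $F$ other than $r$ form a leaf set of size at least $\ell-1\ge\ell/2\ge|X|/24$.
\end{proof}

Theorem~\ref{thm:relax} is all that Stage-1 needs from the graph.

\begin{theorem}\label{thm:stage1}
Stage-1 returns a conflict-free set $U$ such that $f(D)\ge a(D)$ for all $D\subseteq U$, and $\mathbf E\,a(U)\ge\OPT/32$. If $f$ is monotone, the choice $\Omega'=\Omega$ gives $a(U)\ge\OPT/8$.
\end{theorem}
\begin{proof}
Add the vertices of $D$ in the order of $A$. By submodularity each gains at least $a(v)$, so $f(D)\ge a(D)$.

Every vertex of $A\bs U$ conflicts with a later vertex of $U$. Hence
\[
a(U)=\sum_{v\in U}\bigl(b(v)+c(v)\bigr)\ge b(A).
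\]
The acceptance rule gives $a(v)\le2b(v)$ on $A$, so $f(A)=a(A)\le2b(A)$.

Let $O$ be an optimal leaf set and let $O'=O\cap\Omega'$. A vertex that conflicts with $u$ and is processed after $u$ is an ancestor of $u$ or is in series with it. By Theorem~\ref{thm:relax}, at most three such vertices lie in $O$. Therefore
\[
f(A\cup O')\le f(A)+\sum_{v\in O'\bs A}2c(v)\le2b(A)+6b(A)\le8a(U).
\]
This proves the monotone case. In general, condition on $O'$. Each vertex of $\Omega\bs O$ then belongs to $A$ with probability at most $1/2$, and $A\cap O\subseteq O'$. Apply (F1) to $g(T)=f(O'\cup T)$ on $\Omega\bs O$, and then apply (F2). This gives $\mathbf E f(A\cup O')\ge\mathbf E f(O')/2\ge f(O)/4$.
\end{proof}

We turn to Stage-2, with $U$ fixed. Put
\[
H_i=\{r\}\cup U_1\cup\dots\cup U_i,\qquad n_i=|H_i|-1,
\]
and let $C_i$ be the component of $r$ in $G-D_i$.

Each $v\in U_i$ has an $r$--$v$ path with no interior vertex in $U_i$. Fix one in advance, and let the \emph{anchor} $\pi(v)$ be its last vertex in $H_{i-1}$. Then $v$ and $\pi(v)$ are adjacent in $G\langle H_i\rangle$. Call $v$ an \emph{orphan} if $\pi(v)\notin C_{i-1}$, and let $o_i$ be the number of orphans in $U_i$.

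\begin{theorem}\label{thm:safe}
Suppose that $D_{i-1}\subseteq H_{i-1}$ is a leaf set. From it one can compute, in deterministic polynomial time, a set $F_i\subseteq U_i$ with
\[
|F_i|\ge|U_i|-2n_{i-1}-3o_i
\]
and the following property. For every $D'\subseteq F_i$, the set $D_i=D_{i-1}\cup D'$ is a leaf set, and $C_i\cap H_i=(C_{i-1}\cap H_i)\bs D'$.
\end{theorem}
\begin{proof}
Let $T=G\langle H_i\rangle$ and $K=C_{i-1}\cap H_i$. The graph $T[K]$ is connected and contains all non-orphans of $U_i$. Every vertex of $D_{i-1}$ has a $T$-neighbor in $K$.

Partition $K$ into stars of $T$. Each vertex of $K\cap H_{i-1}$ forms a star with the vertices of $U_i$ anchored at it, and each orphan in $K$ forms a star by itself. Contract the stars and choose a spanning tree of the resulting graph. Let $P$ contain both ends in $T$ of each chosen edge. Add to $P$ one neighbor in $K$ of each vertex of $D_{i-1}$. Since $K\cap H_{i-1}$ and $D_{i-1}$ are disjoint subsets of $H_{i-1}$,
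\[
|P|\le2\bigl(|K\cap H_{i-1}|+o_i-1\bigr)+|D_{i-1}|\le2n_{i-1}+2o_i .
\]
Let $F_i$ consist of the non-orphans of $U_i$ outside $P$. It has the stated size.

Removing $D'\subseteq F_i$ removes only leaves of stars, and no vertex of $P$. So $T[K\bs D']$ is connected, contains $r$, and contains a neighbor of every vertex of $D_i$. Edges of $T$ are realized by paths whose interiors avoid $H_i\supseteq D_i$. Both conclusions follow.
\end{proof}

By induction, every $D_i$ is a leaf set. Theorem~\ref{thm:safe} also gives the following persistence property:
\begin{equation}\label{eq:persist}
\text{if $x\in U_j\cap C_{j-1}$ and $\xi_x=0$, then $x\in C_i$ for all $i$.}
\end{equation}
This lets us trace a vertex back to the root through at most $h$ classes, whatever the lengths of the actual paths.

\begin{theorem}\label{thm:round}
Stage-2 returns a leaf set $D_h\subseteq U$ with $\mathbf E\,a(D_h)\ge\delta W/4$.
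\end{theorem}
\begin{proof}
For $x\in U_j$, call $y\in H_{j-1}$ a \emph{parent} of $x$ if some $y$--$x$ path has no interior vertex in $H_{j-1}$. Every $r$--$x$ path contains a parent. A unique parent other than $r$ would thus be an ancestor of $x$, which is impossible because $U$ is conflict-free. So either $r$ is a parent of $x$, or $x$ has two parents.

We define variables $\lambda_x\in\{0,1\}$ class by class. Put $\xi_r=\lambda_r=0$. If $r$ is a parent of $x$, put $\lambda_x=0$. Otherwise fix distinct parents $y\in U_{j'}$ and $z\in U_{j''}$, named so that $j>j'\ge j''$, and put
\begin{equation}\label{eq:lambda}
\lambda_x=(1-\xi_y)\lambda_y+\xi_y(1-\xi_z)\lambda_z+\xi_y\xi_z .
\end{equation}

We claim that $\lambda_x=0$ implies $x\in C_{j-1}$. If $\lambda_x=0$, some parent $u$ has $\xi_u=\lambda_u=0$. Either $u=r$, or induction and~\eqref{eq:persist} apply to $u$. In both cases $u\in C_{j-1}$. The path from $u$ to $x$ avoids $D_{j-1}\subseteq H_{j-1}$, which proves the claim.

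The variable $\lambda_x$ depends only on the bits of classes before that of $x$. Because $j'\ge j''$, the factors in each product of~\eqref{eq:lambda} are independent. Hence
\[
\mathbf E\lambda_x\le\max\{\mathbf E\lambda_y,\mathbf E\lambda_z\}+\delta^2,
\]
and by induction $\mathbf E\lambda_x\le h\delta^2\le1/64$.

By the claim and~\eqref{eq:persist}, a vertex $v$ with $\xi_{\pi(v)}=\lambda_{\pi(v)}=0$ is not an orphan. Thus
\[
o_i\le\hat o_i:=\sum_{v\in U_i}\bigl(\xi_{\pi(v)}+\lambda_{\pi(v)}\bigr),
\qquad
\mathbf E\,\hat o_i\le\Bigl(\frac18+\frac1{64}\Bigr)|U_i|\le\frac{|U_i|}6 .
\]
The set $F_i$ is determined before the bits of $U_i$ are drawn. Therefore
\[
\mathbf E\,a(D_h)\ge\delta\sum_i a_i\,\mathbf E|F_i|
\ge\delta\sum_i a_i\Bigl(\frac{|U_i|}2-2n_{i-1}\Bigr).
\]
Finally, $\sum_i a_in_{i-1}=\sum_j|U_j|\sum_{i>j}a_i\le W/8$, because successive weights fall by a factor of at least $9$. The right side is at least $\delta(W/2-W/4)$.
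\end{proof}

The two stages together give the main guarantee.

\begin{theorem}\label{thm:main}
\Leaf{} has a randomized polynomial-time $\Omega(1/\sqrt{\log n})$-approximation for every nonnegative submodular $f$ with $f(\emptyset)=0$. So does \Conn, if $f$ is also symmetric and local.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:round} and~\eqref{eq:W}, given the outcome of Stage-1 we have $\mathbf E\,a(D_h)\ge\delta\,a(U)/1728$. Here $\delta=\Omega(1/\sqrt{\log n})$. Theorem~\ref{thm:stage1} gives $f(D_h)\ge a(D_h)$ and $\mathbf E\,a(U)\ge\OPT/32$. This proves the ratio for \Leaf, and Theorem~\ref{thm:red} transfers it to \Conn. The running time is bounded next.
\end{proof}

\subsection{Asymptotic Time Complexity}

\textbf{Time cost in Stage-1.} Ancestors are found by deleting each vertex in turn. Now consider non-top vertices $u,v$ of a block $B$ with top $\tau$. Every cycle through $\tau$ and $u$ contains $v$ exactly when no 2-connected block of $B-v$ contains both $\tau$ and $u$. So all conflicts are found in $O(n|E|)$ time. The two scans take $O(n^2)$ operations and $O(n)$ oracle calls.

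\textbf{Time cost in Stage-2.} This stage makes no oracle calls. For each of the $O(\log n)$ classes it builds two torsos, performs at most $n$ improving edge exchanges, and computes one further spanning tree. Thus \Leaf{} takes polynomial time and $O(n)$ oracle calls, and \Conn{} takes $n$ such runs.

\subsection{Remark about Randomization}

The sampling in Stage-2 can be replaced by the method of conditional expectations.

\begin{corollary}\label{cor:det}
For monotone $f$, the ratio $\Omega(1/\sqrt{\log n})$ for \Leaf{} is achieved in deterministic polynomial time.
\end{corollary}
\begin{proof}
In Stage-1 take $\Omega'=\Omega$. For Stage-2 define
\[
\Phi_i=\sum_{j\le i}a_j\sum_{v\in F_j}\xi_v+\delta\sum_{j>i}a_j\bigl(|U_j|-2n_{j-1}-3\hat o_j\bigr).
\]
The proof of Theorem~\ref{thm:round} shows that $\mathbf E\Phi_0\ge\delta W/4$, and clearly $\Phi_h\le a(D_h)$. Suppose the bits of the first $i-1$ classes are fixed. Then $F_i$ and $\hat o_i$ are known. By Theorem~\ref{thm:safe}, the conditional expectation of $\Phi_i$ is at least that of $\Phi_{i-1}$. Now fix the bits of $U_i$ one at a time without decreasing the conditional expectation of $\Phi_i$. These expectations can be computed from~\eqref{eq:lambda}, whose factors remain independent when some bits are fixed.
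\end{proof}

\section{Case Studies}\label{sec:cases}

We return to the two examples. Both are treated analytically; we report no numerical experiments. The lower bounds in this section assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$ and hold for every fixed $\epsilon>0$.

\subsection{Case 1: Diversified Selection of Processors}

\begin{corollary}
Weighted Connected Maximum Cut, and \Leaf{} with nonnegative additive weights, have deterministic polynomial-time $\Omega(1/\sqrt{\log n})$-approximations. Neither has a polynomial-time $(\log n)^{-1/2+\epsilon}$-approximation.
\end{corollary}
\begin{proof}
Let $f$ be the cut function, and give each vertex its weighted degree $\deg_w(v)$ as an additive weight. For a root in an optimal connected set $S^*$, the leaf set $N(S^*)$ has weight at least $f(S^*)$.

Conversely, let $L$ be a leaf set. A uniformly random subset of $L$ cuts each edge touching $L$ with probability $1/2$. So conditional expectations find $L'\subseteq L$ with $f(L')\ge\deg_w(L)/4$. The proof of Theorem~\ref{thm:red} turns $L'$ into a connected set of value at least $f(L')/2$.

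Hence a ratio $\alpha$ for additive \Leaf{} gives a ratio $\alpha/8$ for Connected Maximum Cut. Apply Corollary~\ref{cor:det} and Theorem~\ref{thm:hard}(a).
\end{proof}

\subsection{Case 2: Informative Placement of Sensors}

\begin{corollary}
For a Markov random field on $G$, given a value oracle for $I(Y_S;Y_{V\bs S})$, the problem \Conn{} has a randomized polynomial-time $\Omega(1/\sqrt{\log n})$-approximation. It has no polynomial-time $(\log n)^{-1/2+\epsilon}$-approximation, even for Gaussian fields with an explicitly given precision matrix.
\end{corollary}
\begin{proof}
The algorithm is that of Theorem~\ref{thm:main}. For any weighted graph, Appendix~\ref{app:gauss} constructs a Gaussian Markov field whose mutual information is within an absolute constant factor of a fixed multiple of the cut function, on every set. Theorem~\ref{thm:hard}(a) then gives the lower bound.
\end{proof}

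\section{Conclusion}\label{sec:concl}

We have shown that forwarding rules alone rule out a constant ratio on multicast trees, even for cut functions. Under the stated complexity assumption, the best possible loss is $(\log n)^{1/2}$, up to an arbitrarily small change of exponent, for submodular leaf selection and for connected selection with symmetric local objectives. In the same sense it is $\log\log n$ for unweighted Connected Maximum Cut.

Our algorithm requires an undirected network and does not handle a length budget. It remains open to combine the forwarding rules with the budgets of~\cite{ZLWS}, and to determine the approximability of \Conn{} for objectives that are not local.

\appendix

\section{Sampling Sparse Graphs}\label{app:sample}

We prove~\eqref{eq:sample}. The graph $\Gamma_0$ has $q$ vertices and maximum degree less than $\Delta$, so $\iota_0\ge1/\Delta$. Label the $p=6qs\Delta^s$ vertices of $\Gamma$ by independent uniform $s$-tuples of vertices of $\Gamma_0$. Join two vertices if, for some $i$, the $i$-th entries of their labels are adjacent in $\Gamma_0$.

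Each pair is joined with probability at most $s\Delta/q$. The expected number of edges is thus at most $3s^2\Delta^{s+1}p=dp/10$. By Markov's inequality, $m\le dp$ with probability at least $0.9$.

A set is independent in $\Gamma$ exactly when its labels lie in a product $I_1\times\dots\times I_s$ of independent sets of $\Gamma_0$. There are at most $2^{qs}$ such products. The expected number of vertices with labels in a given product is at most $\nu=p\iota_0^s$, and $\nu\ge6qs$. By the Chernoff bound, the probability that some product receives more than $2\nu$ vertices is at most $2^{qs}e^{-\nu/3}=o(1)$. The $s$-th power of a maximum independent set has expectation exactly $\nu$, and receives fewer than $\nu/2$ vertices with probability at most $e^{-\nu/8}=o(1)$. Hence~\eqref{eq:sample} holds with probability at least $0.9-o(1)$.

\section{Realizing Cuts as Mutual Information}\label{app:gauss}

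Given rational edge weights $w$, choose a symmetric rational matrix $A$ with $w_{uv}\le A_{uv}^2\le4w_{uv}$ on edges and zeros elsewhere. Choose a rational $\gamma>0$ with $\|\gamma A\|\le1/4$. The Gaussian vector with precision matrix $\Theta=\mathrm{Id}+\gamma A$ is a Markov random field on $G$.

For $\emptyset\ne S\ne V$, put $\bar S=V\bs S$ and $M=\Theta_{SS}^{-1/2}\Theta_{S\bar S}\Theta_{\bar S\bar S}^{-1/2}$. The Gaussian entropy formula and Jacobi's determinant identity give
\[
I(Y_S;Y_{\bar S})=\frac12\ln\frac{\det\Theta_{SS}\,\det\Theta_{\bar S\bar S}}{\det\Theta}
=-\frac12\ln\det\bigl(\mathrm{Id}-MM^{\top}\bigr).
\]
The diagonal blocks of $\Theta$ have eigenvalues in $[3/4,5/4]$, so $\|M\|\le1/3$. The mutual information therefore lies between $\|M\|_F^2/2$ and $\|M\|_F^2$. Moreover,
\[
\tfrac{16}{25}\|\Theta_{S\bar S}\|_F^2\le\|M\|_F^2\le\tfrac{16}{9}\|\Theta_{S\bar S}\|_F^2 ,
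\]
and $\|\Theta_{S\bar S}\|_F^2$ lies between $\gamma^2$ and $4\gamma^2$ times the weight of the cut $(S,\bar S)$. So the mutual information is within an absolute constant factor of $\gamma^2$ times that weight.

\end{document}
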